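# Collaborative Estimation with Ordered Features and Data: Total Positivity and the Gauss–Seidel Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents that estimate a real function through a fusion center, as in the architecture of Raghavan and Johansson. Each agent has its own features and its own region of inputs, and only models are exchanged. We ask which features make the composition of the local estimation steps converge to the true function, whatever the inputs and the regularization parameters. For positive features, with features and inputs divided among the agents in the same order, we prove that the answer is exactly the totally positive families. The proof rests on a matrix theorem: the Gauss–Seidel iteration converges for every nonsingular totally nonnegative matrix, symmetric or not. Its eigenvalues are real and lie in $[0,1)$, and it is asymptotically at least as fast as the optimally damped Jacobi iteration. Convergence persists under all under-relaxations. It can fail under any over-relaxation, and when two agents interleave their data.

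## 1 Introduction

### 1.1 Motivation and Related Work

Raghavan and Johansson [1] study two agents whose "knowledge spaces" are different reproducing kernel Hilbert spaces (RKHS). An agent absorbs one data point at a time by a regularized least squares step, and a fusion center works in the sum of the two spaces. In their example, the agents also observe different parts of the real line. Their consistency result concerns convergent subsequences and does not identify the limit with the true function.

The difficulty is that the features and the inputs both differ. With a common kernel, the local steps can be treated as orthogonal projections [2]. With common inputs, fitting residuals in turn is backfitting, which decreases a common loss [3]. When both differ, neither argument applies, and the local step becomes a Kaczmarz step with a mismatched adjoint. Lorenz, Rose and Schöpfer [4] prove convergence of the randomized version of that method under spectral conditions that hold for small mismatch. Here the mismatch is large, since an agent omits all features of the other agents. Even without mismatch, a cyclic Kaczmarz sweep generally has complex eigenvalues [5].

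A sweep is a relaxed Gauss–Seidel step for a nonsymmetric matrix. The classical convergence theorems for that iteration assume positive definiteness, a form of diagonal dominance, or an M-matrix [6]. For totally nonnegative matrices, the suitably scaled Richardson iteration converges [7, 8], because the eigenvalues of the matrix itself are nonnegative [9]. Gauss–Seidel variants have been studied for special matrices, such as those of cubic B-spline interpolation [10]. We know of no earlier Gauss–Seidel convergence theorem for the whole totally nonnegative class. It does not follow directly from [9], since the iteration matrix need not be totally nonnegative.

### 1.2 Objective and Contributions

We take an ordered list of features, such as $1,x,x^2,\dots$. The first agent receives the earliest features and the leftmost inputs, the second agent receives the next ones, and so on. The objective is to determine for which lists the agents always learn the true function.

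The contributions are the following.

1. For every totally nonnegative matrix, the Gauss–Seidel operator and its under-relaxations have spectrum in $[0,1]$. For nonsingular matrices we obtain convergence and a rate (Theorem 4.3).
2. For positive features, total positivity is necessary and sufficient for consistency in all ordered designs with enough inputs (Theorem 5.2, Corollary 5.3). No step size restriction is needed.
3. The fusion center can remove noise by averaging and can accelerate the iteration (Corollary 5.4).
4. Exact examples show that the hypotheses on the order and on the parameters cannot be dropped (Section 6).

### 1.3 Outline

Sections 2 and 3 state the problems and the algorithm. Section 4 derives the estimation operator and proves the matrix theorem. Section 5 treats consistency, Section 6 gives the examples, and Section 7 concludes. The Appendix contains the cited facts and two auxiliary propositions.

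## 2 Problem Formulation

### 2.1 The Estimation Problem

A *dictionary* is a finite list $\varphi_1,\varphi_2,\dots$ of linearly independent functions on $\mathcal X\subset\mathbb R$, called features. For sets of real numbers, $S<S'$ means that every element of $S$ is smaller than every element of $S'$.

**Definition 1.** An *ordered design* assigns to Agents $1,\dots,J$ nonempty sets of feature indices $\mathcal I^1<\dots<\mathcal I^J$ and nonempty finite sets of sites $X^1<\dots<X^J$ in $\mathcal X$.

As in [1], the knowledge space $H^i$ is the RKHS with kernel
$$K^i(x,x')=\sum_{j\in\mathcal I^i}\varphi_j(x)\varphi_j(x'),$$
and the fusion space $H$ has kernel $\sum_iK^i$. The $m=\sum_i|\mathcal I^i|$ assigned features form an orthonormal basis of $H$.

We list all sites as $x_1<\dots<x_M$ and write $i(p)$ for the owner of $x_p$. In round $n$, that agent observes
$$y_{n,p}=f^*(x_p)+\xi_{n,p},$$
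where $f^*\in H$ is unknown and $\xi_n\in\mathbb R^M$ is noise.

**Problem 1.** Recover $f^*$ when Agent $i$ uses only its own observations and uploads only elements of $H^i$.

### 2.2 The Analysis Problems

**Definition 2.** An algorithm with estimates $f_n$ is *consistent* if, without noise, $f_n\to f^*$ for all $f_0,f^*\in H$.

**Problem 2.** Characterize the dictionaries for which the algorithm of Section 3 is consistent, for all positive regularization parameters, in every ordered design with $|X^i|\ge|\mathcal I^i|$ for all $i$.

**Problem 3.** Locate the spectrum of the estimation operator and bound the rate of convergence.

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative, and *totally positive* (TP) if all are positive. A dictionary is TN or TP if the matrix $(\varphi_j(x_p))_{p,j}$ has that property for every increasing finite list of sites.

For increasing $\gamma_j$, the dictionaries $e^{\gamma_jx}$ and $e^{-(x-\gamma_j)^2}$ on $\mathbb R$, and $x^{\gamma_j}$ on $(0,\infty)$, are TP. B-spline bases are TN [11].

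We write $r(\cdot)$ for the spectral radius, $e_p$ for a coordinate vector, and $A[S]$ for a principal submatrix. Matrix inequalities are entrywise.

## 3 SortEst: The Estimation Algorithm

### 3.1 Algorithm Description

In each round the agents act in the order $1,\dots,J$. An agent downloads the current model and visits its sites from left to right, making one correction at each. It uploads the sum of its corrections, and the fusion center adds this sum to the model. We call this algorithm *SortEst*.

The spaces, the upload and the local least squares problem are those of [1]. The rest differs from the algorithm ColEst2L studied there. The sites are fixed, the agents take turns, fusion is addition, and each agent fits the residual of the fused model, as in backfitting. An agent must therefore be able to evaluate the fused model at its sites. Our theorems concern SortEst.

### 3.2 Estimation at Agents

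Fix parameters $\varrho_p\ge0$. They are *admissible* if
$$d_p:=\varrho_p+K^{i(p)}(x_p,x_p)>0\qquad\text{for all }p.$$
Round $n$ starts from $g_0=f_{n-1}$. For $p=1,\dots,M$, Agent $i(p)$ sets $g_p=g_{p-1}+h_p$, where $h_p$ solves
$$\min_{h\in H^{i(p)}}\ \big(y_{n,p}-g_{p-1}(x_p)-h(x_p)\big)^2+\varrho_p\|h\|_{H^{i(p)}}^2 .$$
If $\varrho_p=0$, we take the minimizer of least norm. The round ends with $f_n=g_M$.

**Proposition 3.1.** *The correction is $h_p=c_pK^{i(p)}(\cdot,x_p)$, where $c_p=(y_{n,p}-g_{p-1}(x_p))/d_p$.*

*Proof.* A component of $h$ orthogonal to $K^{i(p)}(\cdot,x_p)$ leaves $h(x_p)$ unchanged and increases the norm. What remains is a scalar quadratic problem. ∎

## 4 Abstraction of SortEst Algorithm

### 4.1 Estimation Operator for One Round

Let $\Phi=(\varphi_j(x_p))$ be the $M\times m$ matrix of assigned features. Let $\Psi$ be obtained from $\Phi$ by setting the entries with $j\notin\mathcal I^{i(p)}$ to zero. Put
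$$A=\Phi\Psi^T,\qquad a_{pq}=K^{i(q)}(x_p,x_q).$$
This matrix is generally not symmetric.

For any square matrix we write $A=L+D+U$ for its strictly lower, diagonal and strictly upper parts. With $R=\operatorname{diag}(\varrho_p)$, define
$$N=L+D+R,\qquad G=I-N^{-1}A. \tag{1}$$
For $R=0$, $G$ is the Gauss–Seidel operator of $A$. For $R=(1/\omega-1)D$, it is the successive relaxation operator with parameter $\omega$.

**Definition 3.** The *estimation operator* is $\mathbb T=I_m-\Psi^TN^{-1}\Phi$.

**Lemma 4.1.** *The coefficient vector $\epsilon_n$ of $f_n-f^*$ satisfies*
$$\epsilon_n=\mathbb T\epsilon_{n-1}+\Psi^TN^{-1}\xi_n. \tag{2}$$
*Hence SortEst is consistent if and only if $r(\mathbb T)<1$. The matrices $\mathbb T$ and $G$ have the same eigenvalues other than $1$. If the dictionary is TN, then $A$ is TN.*

*Proof.* We have $g_{p-1}(x_p)=f_{n-1}(x_p)+\sum_{q<p}a_{pq}c_q$. Proposition 3.1 thus gives $Nc=\xi_n-\Phi\epsilon_{n-1}$. The round adds $\Psi^Tc$ to the coefficients, which proves (2). The products $\Psi^T(N^{-1}\Phi)$ and $(N^{-1}\Phi)\Psi^T$ have the same nonzero eigenvalues.

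Since the design is ordered, $\Psi$ is block diagonal, with rectangular blocks taken from $\Phi$. Each of its minors is zero or a product of minors of $\Phi$. So if $\Phi$ is TN, then $\Psi$ and $\Phi\Psi^T$ are TN. ∎

### 4.2 Spectrum of The Gauss–Seidel Operator

In this subsection $A$ need not come from a design. The facts (F1)–(F4) are stated in Appendix A.1.

**Definition 4.** A pair $(A,N)$ of $M\times M$ matrices is a *positive pair* if $A$ is TP, $N$ is lower triangular, and $N-A$ is upper triangular with positive diagonal.

Equivalently, $A$ is TP and $N=L+D+R$ with all $\varrho_p>0$. The key point is that removing one eigenvalue from a positive pair leaves a smaller positive pair.

**Lemma 4.2.** *For a positive pair, all $M$ roots of $\det(A-\mu N)$ lie in $(0,1)$.*

*Proof.* We use induction on $M$. For $M=1$ the root is $a_{11}/(a_{11}+\varrho_1)$. Let $M\ge2$.

*Step 1: a positive eigenvector.* Fix $c>\max_p\varrho_p$ and consider
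$$Q(\mu)=A-\mu N+cI=(1-\mu)(L+D)+U+cI-\mu R .$$
All entries of $Q(\mu)$ are positive for $0\le\mu<1$, and $r(Q(0))=r(A)+c>c$. The matrix $Q(1)$ is upper triangular, with $r(Q(1))=c-\min_p\varrho_p<c$. By continuity, $r(Q(\mu_1))=c$ for some $\mu_1\in(0,1)$. Perron's theorem gives a vector $z>0$ with $Az=\mu_1Nz$.

*Step 2: normalization.* The vector $Nz$ is positive. Multiply both $A$ and $N$ by $\operatorname{diag}(Nz)^{-1}$ on the left and by $\operatorname{diag}(z)$ on the right. The result is a positive pair with the same roots. We may therefore assume
$$N\mathbf 1=\mathbf 1,\qquad A\mathbf 1=\mu_1\mathbf 1 .$$

*Step 3: removing the root.* Let $\Gamma$ be the lower triangular matrix with ones on and below the diagonal. For any matrix $Y$ whose row sums all equal $\sigma$,
$$\Gamma^{-1}Y\Gamma=\begin{pmatrix}\sigma&*\\0&Y'\end{pmatrix},$$
where, for $1\le p,q\le M-1$,
$$y'_{pq}=\sum_{l>q}(y_{p+1,l}-y_{pl})=\sum_{l\le q}(y_{pl}-y_{p+1,l}). \tag{3}$$
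Applying this to $A$ and $N$ gives
$$\det(A-\mu N)=(\mu_1-\mu)\det(A'-\mu N').$$

*Step 4: $(A',N')$ is a positive pair.* The matrix $A'$ is TP by Proposition A.1. Since $N$ is lower triangular, the first sum in (3) gives $n'_{pq}=0$ for $q>p$.

The matrix $C=N-A$ is upper triangular and has constant row sums. The second sum in (3) gives $c'_{pq}=0$ for $q<p$, and $c'_{pp}=c_{pp}>0$. As $C'=N'-A'$, all three conditions of Definition 4 hold. The induction hypothesis places the remaining $M-1$ roots in $(0,1)$. ∎

**Theorem 4.3.** *Let $A$ be a square TN matrix, and let $R\ge0$ be diagonal with $D+R$ invertible. Define $G$ by (1).*

1. *All eigenvalues of $G$ are real and lie in $[0,1]$.*
2. *If $A$ is nonsingular and $\nu>0$ is the smallest eigenvalue of $(D+R)^{-1}A$, then*
$$r(G)\le1-\nu<1 .$$
*Moreover, $r(G)$ is nondecreasing in each $\varrho_p$.*

*Proof.* For TP $A$ and positive $\varrho_p$, part 1 is Lemma 4.2, since the eigenvalues of $G$ are the numbers $1-\mu$. In general, approximate $A$ by TP matrices (F2) and $R$ by positive diagonal matrices. The limiting $N$ is invertible, so the iteration matrices and their eigenvalues converge.

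For part 2, let $\Sigma=\operatorname{diag}((-1)^p)$ and $B=\Sigma A^{-1}\Sigma$. The cofactor formula gives $B\ge0$. The matrix $Y=\Sigma NA^{-1}\Sigma$ can be written in two ways:
$$Y=I+RB-\Sigma UA^{-1}\Sigma=(D+R)B+\Sigma LA^{-1}\Sigma . \tag{4}$$
By Proposition A.2, the first expression is nonnegative and the second is at most $(D+R)B$. The spectral radius is monotone on nonnegative matrices, so
$$r(Y)\le r((D+R)B)=1/\nu .$$
Here the eigenvalues of $(D+R)^{-1}A$ are positive by (F1).

Since $A$ is nonsingular, part 1 places the eigenvalues $\lambda$ of $G$ in $[0,1)$. The eigenvalues of $Y$ are the numbers $1/(1-\lambda)$. Hence $r(Y)=1/(1-r(G))$, and the bound follows. Finally, the first expression in (4) is entrywise nondecreasing in $R$. ∎

**Corollary 4.4.** *For every nonsingular TN matrix, successive relaxation converges for all $0<\omega\le1$. In this range, $\omega=1$ minimizes the spectral radius, and the Gauss–Seidel operator satisfies*
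$$r(G)\le\min_{\tau>0}\ r(I-\tau D^{-1}A).$$

*Proof.* The diagonal of $A$ is positive by (F4), so Theorem 4.3 gives the first two claims. Let $\nu$ and $\bar\nu$ be the smallest and largest eigenvalues of $D^{-1}A$. The minimum on the right equals $1-2\nu/(\nu+\bar\nu)$. Since $D^{-1}A-I\ge0$, the Perron–Frobenius theorem gives $\bar\nu-1\ge1-\nu$. The minimum is therefore at least $1-\nu\ge r(G)$. ∎

## 5 Consistency of SortEst Algorithm

### 5.1 Valid Designs

With more sites than features, $A$ is singular. We then need a further argument to exclude the eigenvalue $1$ from $\mathbb T$. Write $\Phi_S$ and $\Psi_S$ for the submatrices with rows in $S$.

**Definition 5.** An ordered design is *valid* if $\det\Phi_S\ne0$ for some set $S$ that contains exactly $|\mathcal I^i|$ sites of each Agent $i$.

For a TP dictionary, this just means $|X^i|\ge|\mathcal I^i|$ for all $i$.

**Lemma 5.1.** *For a TN dictionary, a valid design and positive parameters,*
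$$\det(I-\mathbb T)\ \ge\ \delta:=\frac{1}{d_1\cdots d_M}\sum_{|S|=m}\det A[S]\prod_{p\notin S}\varrho_p\ >\ 0. \tag{5}$$

*Proof.* We first show that every square TN matrix satisfies
$$\det(A-tU)\ge\det A\qquad(t\ge0). \tag{6}$$
By (F2) we may assume it is TP. The eigenvalues $\mu_k$ of $(L+D)^{-1}A$ lie in $[0,1]$ by Theorem 4.3. Since $A-tU=(1-t)A+t(L+D)$,
$$\det(A-tU)=\det D\prod_k\big(\mu_k+t(1-\mu_k)\big)\ge\det D\prod_k\mu_k=\det A .$$

Return to $A=\Phi\Psi^T$ and let $t>0$. Expand in the diagonal entries of $tR$, and apply (6) to each principal submatrix:
$$\begin{aligned}\det(A-tU+tR)&=\sum_St^{M-|S|}\det\big(A[S]-tU[S]\big)\prod_{p\notin S}\varrho_p\\&\ge t^{M-m}\,\delta\det N .\end{aligned}$$
On the other hand, $A-tU+tR=tN+(1-t)\Phi\Psi^T$. By Sylvester's determinant identity, its determinant is
$$t^{M-m}\det N\,\det\big(tI_m+(1-t)(I-\mathbb T)\big).$$
Dividing by $t^{M-m}\det N$ and letting $t\to0$ gives $\det(I-\mathbb T)\ge\delta$.

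Now take $S$ as in Definition 5. Then $\Phi_S$ is nonsingular and TN, and $\det\Psi_S$ is a product of principal minors of $\Phi_S$. By (F4), $\det A[S]=\det\Phi_S\det\Psi_S>0$. The other terms in (5) are nonnegative, so $\delta>0$. ∎

### 5.2 Main Result

**Theorem 5.2.**

1. *Let the dictionary be TN. For every ordered design and all admissible parameters, the spectrum of $\mathbb T$ lies in $[0,1]$. If the design is valid and the parameters are positive, it lies in $[0,1-\delta]$, and SortEst is consistent with geometric convergence.*
2. *Let the features be positive functions. If the dictionary is not TP, there is an ordered design, with one feature and one site per agent, in which SortEst is inconsistent for all admissible parameters. If it is not TN, the design can be chosen so that $\mathbb T$ always has a real eigenvalue greater than $1$.*

*Proof.* The first claim of part 1 follows from Lemma 4.1 and Theorem 4.3. In the valid case, the eigenvalues of $I-\mathbb T$ lie in $[0,1]$ and their product is at least $\delta$. Each is therefore at least $\delta$.

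For part 2, choose $j_1<\dots<j_k$ and $x_1<\dots<x_k$ with $\det(\varphi_{j_q}(x_p))\le0$. If the dictionary is not TN, choose them so that the determinant is negative. Give Agent $p$ the feature $\varphi_{j_p}$ and the site $x_p$. Then $\Psi$ is a positive diagonal matrix, so
$$\det(I-\mathbb T)=\frac{\det\Psi\,\det\Phi}{\det N}$$
has the sign of $\det\Phi$, whatever the parameters. Since $\det(\lambda I-\mathbb T)>0$ for large $\lambda$, there is a real eigenvalue $\lambda\ge1$. It exceeds $1$ if $\det\Phi<0$. ∎

The two parts together solve Problem 2.

**Corollary 5.3.** *For a dictionary of positive functions, the following are equivalent.*

1. *The dictionary is TP.*
2. *In every ordered design with $|X^i|\ge|\mathcal I^i|$ for all $i$, SortEst is consistent for all positive parameters.*
3. *In every such design, SortEst is consistent for some admissible parameters.*

**Remark 1.** If the features are positive and real analytic on an interval, and the dictionary is not TN, two agents suffice for divergence. Take a negative minor of least order and delete its first row and column. The smaller minor is nonnegative at all increasing sites, analytic, and not identically zero, by linear independence. A small move of the sites makes it positive while the original minor stays negative. Give the first feature and site to Agent 1 and the rest to Agent 2. Then $\det\Psi>0>\det\Phi$, and the proof above applies.

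### 5.3 Averaging, Acceleration and Infinite Dimensional Spaces

The fusion center can apply iterate averaging [15] or momentum [16] using only the models it receives. The guarantee for momentum uses the reality of the spectrum.

**Corollary 5.4.** *Assume a TN dictionary, a valid design and positive parameters.*

1. *Let the $\xi_n$ be independent and identically distributed, with mean zero and finite second moment. Then $\bar f_n=\frac1n\sum_{k=0}^{n-1}f_k$ converges to $f^*$ almost surely, and $\mathbb E\|\bar f_n-f^*\|_H^2=O(1/n)$.*
2. *Assume there is no noise. For $0<\gamma\le1-r(\mathbb T)$, put*
$$\alpha=\frac4{(1+\sqrt\gamma)^2},\qquad\theta=\frac{1-\sqrt\gamma}{1+\sqrt\gamma}.$$
*Let $\hat f_n$ be the output of a round started from $f_n$, and let the fusion center set*
$$f_{n+1}=f_n+\alpha(\hat f_n-f_n)+\theta^2(f_n-f_{n-1}),\qquad f_{-1}=f_0.$$
*Then $\limsup_n\|f_n-f^*\|_H^{1/n}\le\theta$.*

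*Proof.* Since $r(\mathbb T)<1$, (2) gives $\sup_n\mathbb E\|\epsilon_n\|^2<\infty$. Thus $\sum_n\mathbb E\|\epsilon_n/n\|^2<\infty$, and $\epsilon_n/n\to0$ almost surely. Summing (2) gives
$$(I-\mathbb T)\,\frac1n\sum_{k=0}^{n-1}\epsilon_k=\frac{\epsilon_0-\epsilon_n}{n}+\Psi^TN^{-1}\,\frac1n\sum_{k=1}^n\xi_k .$$
Part 1 follows from the invertibility of $I-\mathbb T$, the strong law of large numbers, and the variance of a sample mean.

For part 2, triangularize $\mathbb T$. The eigenvalues of the two-step error recursion are the roots of
$$z^2-(1+\theta^2-\alpha\mu)z+\theta^2,$$
where $\mu\in[\gamma,1]$ runs over the eigenvalues of $I-\mathbb T$. We have $\alpha\gamma=(1-\theta)^2$ and $\alpha=(1+\theta)^2$. Hence $|1+\theta^2-\alpha\mu|\le2\theta$, and all roots have modulus $\theta$. ∎

Infinite dimensional knowledge spaces are left to future work in [1]. Proposition 3.1 and Theorem 4.3 do not depend on the dimension.

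**Corollary 5.5.** *Let $K^1,\dots,K^J$ be reproducing kernels for which $A=(K^{i(q)}(x_p,x_q))$ is nonsingular and TN. Suppose the data are the same vector $y\in\mathbb R^M$ in every round. For all $\varrho_p\ge0$, SortEst converges geometrically in $H$ to the unique interpolant of $y$ in $f_0+\operatorname{span}_qK^{i(q)}(\cdot,x_q)$.*

*Proof.* Write $f_n=f_0+\sum_qw_{n,q}K^{i(q)}(\cdot,x_q)$ and $b_p=y_p-f_0(x_p)$. As in Lemma 4.1, $w_n=w_{n-1}+N^{-1}(b-Aw_{n-1})$. By Theorem 4.3, $w_n\to A^{-1}b$ geometrically. ∎

For example, take $K^1(x,x')=\sum_{j=0}^{k-1}(xx')^j/j!$ and $K^2=e^{xx'}-K^1$ on $(0,\infty)$, with $X^1<X^2$ and $|X^1|\le k$. Truncating the series for $K^2$ gives TN matrices by Lemma 4.1. By Cauchy–Binet, their determinants are nondecreasing and eventually positive. The limit $A$ is therefore nonsingular and TN.

## 6 Numerical Examples

All computations in this section are exact.

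**The order of the updates matters.** Let Agent 1 have the features $1,x$ and the sites $3,4$. Let Agent 2 have the feature $x^2$ and the sites $5,9$. The dictionary is TP on $(0,\infty)$, and
$$\Phi=\begin{pmatrix}1&3&9\\1&4&16\\1&5&25\\1&9&81\end{pmatrix},\qquad\Psi=\begin{pmatrix}1&3&0\\1&4&0\\0&0&25\\0&0&81\end{pmatrix}.$$
Take $\varrho_p=\varrho$. By Theorem 5.2, the sorted schedule $3,4,5,9$ is consistent for every $\varrho>0$.

Now let the agents alternate, in the order $3,5,4,9$. Equation (2) still holds, with a different $N$. Its diagonal is unchanged. For $p\ne q$, its entry is $a_{pq}$ if $x_q$ is processed before $x_p$, and zero otherwise.

Let $u_p$ and $v_p$ be $(-1)^p$ times the determinants of $\Phi$ and $\Psi$ with row $p$ deleted:
$$u=(-20,48,-30,2)^T,\qquad v=(0,0,-81,25)^T.$$
Cauchy–Binet and Jacobi's formula for the minors of an inverse give $\det(I-\mathbb T)=u^TNv/\det N$. The last two columns of $N$ are
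$$(0,\,400,\,625+\varrho,\,2025)^T\qquad\text{and}\qquad(0,\,0,\,0,\,6561+\varrho)^T.$$
Therefore
$$\det(I-\mathbb T)=\frac{2480\varrho-36450}{(10+\varrho)(17+\varrho)(625+\varrho)(6561+\varrho)} .$$
For $0\le\varrho\le14$ this is negative, so $\mathbb T$ has a real eigenvalue greater than $1$.

The same happens if the agents process $3$ and $5$ simultaneously, then $4$ and $9$, with their corrections added. The last two columns and the determinant of $N$ are unchanged.

**Positive parameters are needed for consistency.** On three sites, let $\varphi_1=(1,1,1)$ and $\varphi_2=(0,1,1)$. Give Agent 1 the feature $\varphi_1$ and the first two sites, and give Agent 2 the rest. The dictionary is TN, the design is valid, and
$$A=\begin{pmatrix}1&1&0\\1&1&1\\1&1&1\end{pmatrix}.$$
With $R=0$, the error $(1,0,0)$ becomes $(0,-1,-1)$, then $(1,0,0)$, and is unchanged at the third site. It is a nonzero fixed point of $\mathbb T$.

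**The range $\omega\le1$ is sharp.** For the same $A$, take $N=L+I/\omega$. Then
$$\det(A-\mu N)=\Big(1-\frac1\omega\Big)\mu+\Big(\frac3{\omega^2}-\frac2\omega\Big)\mu^2-\frac{\mu^3}{\omega^3}.$$
If $\omega>1$, this is negative for small $\mu<0$ and tends to $+\infty$ as $\mu\to-\infty$. It has a negative root, so $r(G)>1$. By (F2) and continuity, for every $\omega>1$ there is a TP matrix of order three on which successive relaxation diverges. For symmetric positive definite matrices, in contrast, every $0<\omega<2$ gives convergence [6].

## 7 Conclusion and Future Work

For positive features and ordered designs, total positivity is exactly what guarantees that sorted local estimation steps recover the true function. The reason is that the Gauss–Seidel splitting of a TP matrix keeps its form when one eigenvalue is removed.

Our results assume one dimensional inputs, and sites and parameters that do not change between rounds. We have not classified the schedules that converge for all TP dictionaries. Two natural cases remain open: back-and-forth sweeps, and two agents that complete their local sweeps in parallel.

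## A Appendix

### A.1 Totally Nonnegative Matrices

We use the following classical facts [9, 11, 12].

- **(F1)** Products of TN matrices are TN. The eigenvalues of a square TN matrix are real and nonnegative.
- **(F2)** Every TN matrix is a limit of TP matrices (Whitney).
- **(F3)** A matrix is TP if all its minors with consecutive rows and consecutive columns are positive (Fekete).
- **(F4)** A nonsingular TN matrix has positive principal minors. It is a product of positive diagonal matrices and matrices $I+ce_pe_q^T$ with $c\ge0$ and $|p-q|=1$ (Whitney, Loewner).

### A.2 Auxiliary Result for Lemma 4.2

The map $Y\mapsto Y'$ in (3) is the differencing operation familiar from Siegmund duality [13]. We claim no novelty for its action on a single TP matrix. The new step in Lemma 4.2 is its application to both matrices of the splitting.

**Proposition A.1.** *If $A$ is TP with constant row sums $\sigma$, then $A'$ is TP.*

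*Proof.* The matrix $\Gamma$ is TN and its principal minors equal $1$. By Cauchy–Binet, $A\Gamma$ is TP. Its first column is $\sigma\mathbf 1$, with $\sigma>0$.

Consider the minor of $A\Gamma$ with rows $p,\dots,p+k$ and columns $1,q+1,\dots,q+k$. Starting from the bottom, subtract from each row the preceding one, and then expand along the first column. By (3), the result is $\sigma$ times the minor of $A'$ with rows $p,\dots,p+k-1$ and columns $q,\dots,q+k-1$. All such minors of $A'$ are therefore positive, and (F3) applies. ∎

### A.3 Auxiliary Result for Theorem 4.3

The next proposition belongs to the inequalities for partial Laplace expansions that go back to Gantmacher and Krein; see Fallat and Vishwakarma [14]. We give a direct proof of the form needed here.

**Proposition A.2.** *If $A$ is nonsingular and TN, then $\Sigma LA^{-1}\Sigma\le0$ and $\Sigma UA^{-1}\Sigma\le0$.*

*Proof.* For $0\le k\le M$, let $P_k$ be the projection onto the first $k$ coordinates, and put
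$$Z_k(A)=(-1)^k(AP_kA^{-1}-P_k)\Sigma .$$
Direct multiplication gives
$$Z_k(EA)=E\,Z_k(A)\,(\Sigma E^{-1}\Sigma)+Z_k(E).$$

Each factor $E$ in (F4) satisfies $E\ge0$ and $\Sigma E^{-1}\Sigma\ge0$. If $E$ is diagonal, then $Z_k(E)=0$. If $E=I+ce_pe_q^T$, then $Z_k(E)=ce_pe_q^T$ when $\{p,q\}=\{k,k+1\}$, and $Z_k(E)=0$ otherwise. Induction on the number of factors gives $Z_k(A)\ge0$.

Row $p$ of $LA^{-1}$ is row $p$ of $AP_{p-1}A^{-1}-P_{p-1}$. Row $p$ of $UA^{-1}$ is row $p$ of $P_p-AP_pA^{-1}$. Hence
$$(\Sigma LA^{-1}\Sigma)_{pq}=-Z_{p-1}(A)_{pq}\le0,\qquad(\Sigma UA^{-1}\Sigma)_{pq}=-Z_p(A)_{pq}\le0 .\qquad∎$$
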